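\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage{hyperref}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\K}{\mathbf K}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cJ}{\mathcal J}
\newcommand{\bg}{\mathbf g}
\newcommand{\eps}{\varepsilon}
\newcommand{\CJ}{C_{\mathrm{Jac}}}
\newcommand{\norm}[1]{\|#1\|_\infty}
\DeclareMathOperator{\lip}{Lip}

\title{A short proof of the sparse Schm\"udgen degree bound on the hypercube}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Korda, Magron and R\'ios-Zertuche proved that a correlatively sparse polynomial $p\geq\eps>0$ on $[-1,1]^n$ has a sparse Schm\"udgen certificate of degree $O(\eps^{-(\overline J+3)/2})$, where $\overline J$ is the largest clique size. We give a short proof whose only outside ingredient is Bernstein's inequality for trigonometric polynomials. The proof yields the stronger bound $4M\sqrt{n\norm p/\eps}$, where $M$ bounds the degree of $p$ in each variable, and the exponent $1/2$ is optimal. We also show that their companion bound for Putinar certificates fails as stated, and we deduce a corrected version.
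\end{abstract}

\tableofcontents

\section{Introduction}

This note concerns the degree of sparse sum-of-squares certificates of positivity. Consider the problem
\[
 f_{\min}=\min_{x\in[-1,1]^n}f(x),\qquad f=f_1+\dots+f_\ell,
\]
where each polynomial $f_j$ involves only the variables indexed by a set $J_j\subseteq\{1,\dots,n\}$, called a clique. The sparse form \cite{waki,lasserre06} of Lasserre's hierarchy \cite{lasserre01} certifies a lower bound $\lambda\leq f_{\min}$ by an identity
\[
 f-\lambda=\sum_{j=1}^\ell\sum_{E\subseteq J_j}\sigma_{j,E}\prod_{i\in E}(1-x_i^2),
\]
in which $\sigma_{j,E}$ is a sum of squares in the variables of $J_j$. The speed of the hierarchy is measured by the degree needed to reach $\lambda=f_{\min}-\eps$.

Convergence under the running intersection property is due to Lasserre \cite{lasserre06}, and Grimm, Netzer and Schweighofer \cite{gns} found a direct argument for it. The first degree bound is the theorem of Korda, Magron and R\'ios-Zertuche \cite[Theorem 2]{kmr}, refined in \cite[Theorem 13]{kmr}.\footnote{All statements and numbers quoted from \cite{kmr} are those of the arXiv version of March 2023.} We know of no proof of it other than theirs. Table \ref{tab:known} compares it with related results.

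\begin{table}[ht]
\centering
\begin{tabular}{llll}
\hline
\bf domain&\bf certificate&\bf degree&\bf ref.\\
\hline
$[-1,1]^n$&dense preordering&$O(\eps^{-1/2})$&\cite{ls,br}\\
$[-1,1]^n$&dense preordering&$O(\eps^{-1/4})$&announced in \cite{optimal}\\
$[-1,1]^n$&sparse preordering&$O(\eps^{-(\overline J+3)/2})$&\cite{kmr}\\
$[-1,1]^n$&sparse preordering&$O(\eps^{-1/2})$&Theorem \ref{thm:main}\\
Archimedean&dense quadratic module&$O(\eps^{-2\mathsf L})$&\cite{hvz}\\
Archimedean&dense quadratic module&$O(\eps^{-1/2}\log^2(1/\eps))$&\cite{zg,optimal}\\
Archimedean&sparse quadratic module&$O(\eps^{-2\mathsf L-1})$&Theorem \ref{thm:putinar}\\
\hline
\end{tabular}
\caption{Degrees sufficient for accuracy $\eps$. Here $\overline J=\max_j|J_j|$, and $\mathsf L$ is a \L ojasiewicz exponent of the full system of constraints.}
\label{tab:known}
\end{table}

The proof in \cite{kmr} has two stages. Following \cite{gns}, it first writes $p=f-\lambda$ as a sum of positive polynomials, one for each clique. The natural summands are partial minima, which are not polynomials, so they have to be approximated while degrees, norms, Lipschitz constants and margins are tracked through an induction. The second stage inverts a Jackson kernel operator $\K$ on each summand, as Laurent and Slot \cite{ls} do in the dense case. By then the degree bound for the summands has grown to order $1/\eps$, and this puts $\overline J$ in the exponent.

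We take the two stages in the opposite order: \emph{invert first, then split}. The polynomial $q=\K^{-1}p$ has the same sparsity and degrees as $p$, and it is nonnegative. Partial minimization writes it as $h_1+\dots+h_\ell$, where $h_j$ is a nonnegative continuous function of the variables of $J_j$. The operator $\K$ turns any such function into a certificate, whether or not the function is a polynomial. So
\[
 p=\K h_1+\dots+\K h_\ell
\]
is already the required identity, and the approximation stage is not needed.

The ingredients are known. Obtaining certificates by inverting a kernel operator is the method of \cite{ff,ls}. The kernel is Jackson's \cite{jackson}, and treating it as the square of a trigonometric polynomial follows Bach and Rudi \cite{br}. The splitting is the elimination step of nonserial dynamic programming \cite{bb}, which also begins the proof of \cite[Lemma 3]{gns}. What we add is the order in which they are used. We also replace the eigenvalue estimates of \cite{ls,kmr} by one estimate in the supremum norm, obtained by the usual pairing of Jackson's kernel with Bernstein's inequality.

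\subsection{Notations}

For $J\subseteq\{1,\dots,n\}$, let $C(J)$ be the space of continuous functions on $[-1,1]^n$ that depend only on $x_J=(x_i)_{i\in J}$. Let $\R[x_J]$ be the polynomials in these variables and $\Sigma[x_J]$ their sums of squares. The norm $\norm\cdot$ is taken over $[-1,1]^n$. As in \cite{kmr}, $\lip f$ is the larger of $1$ and the Euclidean Lipschitz constant of $f$ on $[-1,1]^n$.

\emph{Degree bounds always refer to each variable separately.} For real $r\geq0$, the space $\R[x_J]_r$ consists of the polynomials in $\R[x_J]$ of degree at most $r$ in every variable. The truncated preordering of the cube and the truncated quadratic module of a finite set $\bg\subset\R[x_J]$ are
\[
 \cP_{r,J}=\Big\{\sum_{E\subseteq J}\sigma_E\prod_{i\in E}(1-x_i^2)\Big\},\qquad
 \cQ_{r,J}(\bg)=\Big\{\sigma_0+\sum_{g\in\bg}\sigma_g\,g\Big\},
\]
where each multiplier lies in $\Sigma[x_J]$ and each summand lies in $\R[x_J]_r$.

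We use \emph{Bernstein's inequality} \cite[Chapter 4, \S1]{dl}: a real trigonometric polynomial $Q$ of degree at most $M$ satisfies $\max|Q'|\leq M\max|Q|$.

\subsection{Results}

\begin{definition}
For $J_1,\dots,J_\ell\subseteq\{1,\dots,n\}$, put $\cJ_j=J_j\cap\bigcup_{k<j}J_k$, so that $\cJ_1=\emptyset$. These sets have the \emph{running intersection property} if for each $j\geq2$ there is an index $s(j)<j$ with $\cJ_j\subseteq J_{s(j)}$.
\end{definition}

We assume this property throughout and fix the map $s$. The case $\ell=1$ is allowed.

\subsubsection{Sparse Schm\"udgen-type certificates on the hypercube}

\begin{theorem}\label{thm:main}
Let $p=p_1+\dots+p_\ell$ with $p_j\in\R[x_{J_j}]_M$, and suppose that $p\geq\eps>0$ on $[-1,1]^n$. Then
\[
 p\in\cP_{r,J_1}+\dots+\cP_{r,J_\ell}\qquad\text{whenever}\qquad r\geq4M\sqrt{\frac{n\norm p}{\eps}}.
\]
\end{theorem}

\paragraph{Discussion.}
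In \cite[Theorem 2]{kmr}, the degree $r_{j,i}$ allowed for $x_i$ in the $j$-th clique must satisfy
\[
 r_{j,i}^2\geq\frac{2^{\overline J+3}(\ell+2)n\pi^2\norm p}{\eps}
 \Big(\max\Big(M,\,4\CJ(\ell+2)\frac{\overline J\sum_k\lip p_k}{\eps}\Big)+2\Big)^{\overline J+2},
\]
where $\CJ$ is an absolute constant. The right-hand side exceeds $16nM^2\norm p/\eps$ for all values of the parameters. Hence Theorem \ref{thm:main} contains that theorem, constants included. The refinement \cite[Theorem 13]{kmr}, where the threshold varies with the clique, is deduced in Section \ref{sec:refined}.

The exponent of $\eps$ in Theorem \ref{thm:main} cannot be improved. In particular, the faster dense rate announced in \cite{optimal} does not extend to the sparse hierarchy.

\begin{proposition}\label{prop:sharp}
Let $J_1=\{1,2\}$, $J_2=\{2,3\}$, $\eps>0$, and
\[
 p_1=(x_1^2+x_2)^2,\qquad p_2=(x_3^2-x_2)^2-x_2^2+\eps.
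\]
Then $p_1+p_2\geq\eps$ on $[-1,1]^3$, and $p_1+p_2\in\cP_{r,J_1}+\cP_{r,J_2}$ implies $r+2\geq1/(10\sqrt\eps)$.
\end{proposition}

\subsubsection{Sparse Putinar-type certificates on general domains}

Let $\bg=\{g_1,\dots,g_{\bar k}\}$ be polynomials, and let $S(\bg)$ be the set where all of them are nonnegative. Let $K_1\cup\dots\cup K_\ell=\{1,\dots,\bar k\}$, with $\bg_{K_j}=\{g_i:i\in K_j\}\subset\R[x_{J_j}]$. We assume that, for all $i$ and $j$,
\begin{equation}\label{eq:standing}
 \norm{g_i}\leq\frac12,\qquad \emptyset\neq S(\bg)\subseteq[-1,1]^n,\qquad
 1-\sum_{k\in J_j}x_k^2\in\bigcup_{r}\cQ_{r,J_j}(\bg_{K_j}).
\end{equation}
Fix constants $\mathsf c,\mathsf L\geq1$ such that
\begin{equation}\label{eq:loj}
 \operatorname{dist}(x,S(\bg))^{\mathsf L}\leq\mathsf c\max\{0,-g_1(x),\dots,-g_{\bar k}(x)\},\qquad x\in[-1,1]^n.
\end{equation}
They exist by \L ojasiewicz's inequality; see \cite{bm}.

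\begin{theorem}\label{thm:putinar}
There is a constant $C$, depending only on $\bg$, $\mathsf c$, $\mathsf L$ and the sets $J_j$, $K_j$, with the following property. If $p=p_1+\dots+p_\ell$ with $p_j\in\R[x_{J_j}]_M$, $M\geq1$, and $p\geq\eps>0$ on $S(\bg)$, then
\[
 p\in\sum_{j=1}^\ell\cQ_{r,J_j}(\bg_{K_j})\qquad\text{whenever}\qquad
 r\geq CM\,\frac{\norm p}{\eps}\max\Big(1,\frac{\lip p}{\eps}\Big)^{2\mathsf L}.
\]
\end{theorem}

\paragraph{Discussion.}
This is not the statement of \cite[Theorem 4]{kmr}, whose exponent of $\eps$ depends only on the sizes $|J_j|$ and on \L ojasiewicz exponents $\mathsf L_j$ of the separate systems $\bg_{K_j}$. No bound of that form is true.

\begin{proposition}\label{prop:counter}
Let $N\geq3$ be odd, $0<\eps\leq1/4$, $J_1=\{1,2\}$, $J_2=\{2,3\}$, $K_1=\{1,2\}$, $K_2=\{3,4\}$, and
\[
 g_1=\frac{x_1^N-x_2}4,\quad g_2=\frac{1-x_1^2-x_2^2}2,\quad g_3=\frac{x_2-x_3^N}4,\quad g_4=\frac{1-x_2^2-x_3^2}2.
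\]
Let $p_1=x_1+\eps$ and $p_2=-x_3$. Then \eqref{eq:standing} holds, each system $\bg_{K_j}$ satisfies the analogue of \eqref{eq:loj} with exponent $1$, and $p_1+p_2\geq\eps$ on $S(\bg)$. However,
\[
 p_1+p_2\in\cQ_{r,J_1}(\bg_{K_1})+\cQ_{r,J_2}(\bg_{K_2})\qquad\text{implies}\qquad r\geq\frac{\eps^{1-N}}{2\cdot4^N}.
\]
\end{proposition}

For $|J_j|=2$ and $\mathsf L_j=1$, \cite[Theorem 4]{kmr} gives $r=O(\eps^{-58/3})$, which the case $N=21$ contradicts. The source of the problem is \cite[Lemma 11]{kmr}, which is stated on a general $S(\bg)$ although its argument needs a product set. This issue does not arise on the hypercube.

\paragraph{Organization of the paper.}
Section \ref{sec:kernel} establishes two properties of the kernel, and Section \ref{sec:split} splits a sparse function. With Section \ref{sec:mainproof}, they make up the whole proof of Theorem \ref{thm:main}. The rest of Section \ref{sec:proofs} treats its consequences and the two examples.

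\section{The Jackson kernel}\label{sec:kernel}

For $m\in\N$, the Fej\'er kernel $u$ and the Jackson kernel $\psi$ are
\[
 u(t)=\sum_{|a|<m}(m-|a|)\cos at=\frac{\sin^2(mt/2)}{\sin^2(t/2)},\qquad \psi=\frac{u^2}{Z},\qquad Z=\int_{-\pi}^\pi u^2.
\]
Thus $\psi$ is an even probability density on $[-\pi,\pi]$, and $Z=2\pi\sum_{|a|<m}(m-|a|)^2\geq4\pi m^3/3$. Since $|t|\leq\pi|\sin(t/2)|$ on $[-\pi,\pi]$,
\begin{equation}\label{eq:moment}
 \int_{-\pi}^\pi t^2\psi(t)\,dt\leq\frac{\pi^2}{Z}\int_{-\pi}^\pi\frac{1-\cos mt}2\,u(t)\,dt=\frac{\pi^3m}{Z}\leq\frac{3\pi^2}{4m^2}.
\end{equation}
For $f$ continuous on $[-1,1]^n$, let $\K_i$ average $f$ in the $i$-th variable,
\[
 (\K_if)(\dots,\cos\theta,\dots)=\int_{-\pi}^\pi f(\dots,\cos(\theta-t),\dots)\,\psi(t)\,dt,
\]
and let $\K=\K_1\cdots\K_n$. This is well defined because the integral is even and $2\pi$-periodic in $\theta$. These operators fix constants and do not increase $\norm\cdot$.

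\begin{lemma}\label{lem:kernel}
For every $J\subseteq\{1,\dots,n\}$ the following hold.
\begin{enumerate}[label=P\arabic*.,ref=P\arabic*]
\item\label{P1} If $h\in C(J)$ and $h\geq0$, then $\K h\in\cP_{2m-2,J}$.
\item\label{P2} If $q\in\R[x_J]_M$, then $\K q\in\R[x_J]_M$ and $\displaystyle\norm{\K q-q}\leq\frac{3\pi^2nM^2}{8m^2}\norm q$.
\end{enumerate}
\end{lemma}

\begin{proof}
For \ref{P1}, write $x_i=\cos\theta_i$ and $\cos\phi=(\cos\phi_i)_{i\in J}$. The operators $\K_i$ with $i\notin J$ fix $h$, and $h(\cos\phi)$ is even in each $\phi_i$. Hence
\[
 \K h(x)=\int_{[-\pi,\pi]^J}h(\cos\phi)\prod_{i\in J}\frac{u(\theta_i-\phi_i)^2+u(\theta_i+\phi_i)^2}{2Z}\,d\phi.
\]
For $a\geq1$, the functions $\cos a\theta$ and $\sin a\theta/\sin\theta$ are polynomials in $\cos\theta$ of degrees $a$ and $a-1$. The addition formula therefore gives
\[
 u(\theta_i\mp\phi_i)=A_{\phi_i}(x_i)\pm\sin\theta_i\,B_{\phi_i}(x_i),
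\]
where $A_{\phi_i}$ and $B_{\phi_i}$ are polynomials of degrees at most $m-1$ and $m-2$, with coefficients continuous in $\phi_i$. So the $i$-th factor of the product equals $\big(A_{\phi_i}(x_i)^2+(1-x_i^2)B_{\phi_i}(x_i)^2\big)/Z$. Expanding, we get $\K h=\sum_{E\subseteq J}\sigma_E\prod_{i\in E}(1-x_i^2)$ with
\[
 \sigma_E=Z^{-|J|}\int_{[-\pi,\pi]^J}h(\cos\phi)\Big(\prod_{i\in E}B_{\phi_i}(x_i)\prod_{i\in J\setminus E}A_{\phi_i}(x_i)\Big)^2d\phi.
\]
Each $\sigma_E$ has a Gram matrix that is an integral of positive semidefinite matrices, so $\sigma_E\in\Sigma[x_J]$. Each summand has degree at most $2m-2$ in every variable.

For \ref{P2}, convolution with the even function $\psi$ multiplies $\cos a\theta$ by a scalar. The products $\prod_{i\in J}\cos a_i\theta_i$ with $0\leq a_i\leq M$ are therefore eigenvectors of $\K$. They span $\R[x_J]_M$, so $\K$ preserves this space.

Now fix all variables but the $i$-th, and put $Q(\theta)=q(\dots,\cos\theta,\dots)$. Bernstein's inequality, used twice, gives $|Q''|\leq M^2\norm q$, and so
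\[
 |Q(\theta-t)-Q(\theta)+tQ'(\theta)|\leq\tfrac12t^2M^2\norm q.
\]
Integrate against $\psi$. The term $tQ'(\theta)$ integrates to zero, and \eqref{eq:moment} gives $\norm{\K_iq-q}\leq\frac{3\pi^2M^2}{8m^2}\norm q$. The estimate follows from $\K q-q=\sum_{i=1}^n\K_1\cdots\K_{i-1}(\K_iq-q)$.
\end{proof}

\section{Sparse decomposition}\label{sec:split}

\begin{lemma}[{cf.\ \cite{bb} and \cite[Lemma 3]{gns}}]\label{lem:split}
Let $f=f_1+\dots+f_\ell$ with $f_j\in C(J_j)$. There are nonnegative functions $h_j\in C(J_j)$ such that $f=\min_{[-1,1]^n}f+h_1+\dots+h_\ell$.
\end{lemma}

\begin{proof}
For $j=\ell,\ell-1,\dots,1$, define
\begin{equation}\label{eq:dp}
 F_j=f_j+\sum_{k:\,s(k)=j}v_k,\qquad v_j=\min_{x_i\in[-1,1],\ i\in J_j\setminus\cJ_j}F_j,\qquad h_j=F_j-v_j\geq0.
\end{equation}
Since $\cJ_k\subseteq J_{s(k)}$, we have inductively $F_j\in C(J_j)$ and $v_j\in C(\cJ_j)$. In particular $h_j\in C(J_j)$, and $v_1$ is a constant. Each $v_k$ with $k\geq2$ cancels in the sum of the $h_j$, so $\sum_jh_j=f-v_1$.

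For $j=1,\dots,\ell$ in turn, the coordinates in $J_j\setminus\cJ_j$ occur in no earlier clique, and we can choose them to make $h_j=0$. Thus all the $h_j$ vanish at a common point, and $v_1=\min f$.
\end{proof}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:mainproof}

\begin{proof}
We may assume $M\geq1$, since otherwise $p$ is a positive constant. Put $c=\norm p\geq\eps$ and $m=\lceil2M\sqrt{nc/\eps}\,\rceil$. Then $2m-2\leq r$ and, since $3\pi^2<32$,
\[
 \delta:=\frac{3\pi^2nM^2}{8m^2}<\frac\eps c\leq1.
\]
By \ref{P2}, the operator $\K$ maps the finite-dimensional space $V=\sum_j\R[x_{J_j}]_M$ into itself. By \ref{P2} with $J=\{1,\dots,n\}$, it satisfies $\norm{\K v}\geq(1-\delta)\norm v$ for all $v\in V$. So $\K$ is a bijection of $V$, and $p=\K q$ for some $q\in V$.

The polynomial $\K(c-q)=c-p$ takes values in $[0,c-\eps]$ on the cube. Hence
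\[
 \norm{c-q}\leq\frac{c-\eps}{1-\delta}\leq c,
\]
and therefore $q\geq0$ on the cube. Lemma \ref{lem:split}, with $\min q$ added to $h_1$, gives $q=h_1+\dots+h_\ell$ with $0\leq h_j\in C(J_j)$. By \ref{P1},
\[
 p=\K h_1+\dots+\K h_\ell\in\cP_{r,J_1}+\dots+\cP_{r,J_\ell}.\qedhere
\]
\end{proof}

\subsection{Degrees that depend on the clique}\label{sec:refined}

The statement of \cite[Theorem 13]{kmr} involves the constant of Jackson's inequality. Let $\CJ$ be any constant with the following property: for all $J$ and all $D\in\N$, every $\Lambda$-Lipschitz $v\in C(J)$ is within $\CJ|J|\Lambda/D$ of $\R[x_J]_D$ in the norm $\norm\cdot$.

Such constants exist. Indeed, $\K v\in\R[x_J]_{2m-2}$ by \ref{P1} applied to $v+\norm v$, and \eqref{eq:moment} with the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:jackson}
 \norm{\K v-v}\leq|J|\Lambda\int_{-\pi}^\pi|t|\,\psi(t)\,dt\leq\frac{3|J|\Lambda}m.
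\end{equation}
Taking $m=\lfloor D/2\rfloor+1$ shows that $\CJ=6$ will do. Every such constant is at least $1$. To see this, take the $1$-Lipschitz zigzag with alternating values $\pm1/(D+1)$ at $D+2$ equally spaced points of $[-1,1]$. By counting sign changes, its distance from the polynomials of degree at most $D$ is $1/(D+1)$; now let $D\to\infty$.

For $p$ as in Theorem \ref{thm:main}, put
\[
 \Lambda_k=\sum_{t=k}^\ell\lip p_t,\qquad D_k=\frac{4\CJ(\ell+2)|\cJ_k|\Lambda_k}{\eps}.
\]
Let $d_j$ be the largest of the degrees of $p_j$ in the individual variables and of the numbers $D_k$ with $k\geq j$ and $\cJ_k\cap J_j\neq\emptyset$.

\begin{corollary}\label{cor:refined}
Let $r_1,\dots,r_\ell\geq0$ satisfy $r_j^2\geq128\,\ell\,|J_j|\,d_j^2\norm p/\eps$ for every $j$ with $d_j\geq1$. Then $p\in\cP_{r_1,J_1}+\dots+\cP_{r_\ell,J_\ell}$.
\end{corollary}

\begin{proof}
Apply \eqref{eq:dp} with $f_j=p_j$. Partial minimization does not increase Lipschitz constants, and each $p_t$ with $t\geq k$ enters $v_k$ at most once, so $v_k$ is $\Lambda_k$-Lipschitz. For $k\geq2$ choose a polynomial $w_k$ with $\norm{v_k-w_k}\leq\eps/(4\ell)$ as follows. If $D_k\geq1$, the definition of $\CJ$ with $D=\lceil D_k\rceil$ gives $w_k\in\R[x_{\cJ_k}]_{2D_k}$. If $D_k<1$, take the constant $v_k(0)$, whose error is at most $|\cJ_k|\Lambda_k\leq\eps/(4\ell)$.

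Let $\tilde h_j$ be $h_j$ with each $v_k$, $k\geq2$, replaced by $w_k$, and let $e_j=\norm{\tilde h_j-h_j}$. Each $w_k$ occurs twice, so $e=\sum_je_j\leq\eps/2$. Since $v_1\geq\eps$, the polynomials
\[
 H_j=\tilde h_j+e_j+\frac{v_1-e}{\ell}\in\R[x_{J_j}]_{2d_j}
\]
are at least $\eps/(2\ell)$ on the cube. They sum to $p$, so $\norm{H_j}\leq\norm p$. If $d_j<1$, then $H_j$ is a positive constant. Otherwise Theorem \ref{thm:main}, for one clique of $|J_j|$ variables, gives $H_j\in\cP_{r_j,J_j}$.
\end{proof}

Corollary \ref{cor:refined} contains \cite[Theorem 13]{kmr}. There $\ell\geq2$, the $r_{j,i}$ are integers, and for $d_j\geq1$ the first hypothesis implies
\[
 (r_{j,i}+2)^2\geq2^{|J_j|/2+2}\pi^2(\ell+2)\,n\,(d_j+2)\,d_j^2\,\frac{\norm p}\eps\geq167(\ell+2)\,n\,d_j^2\,\frac{\norm p}\eps.
\]
This forces $r_{j,i}+2\geq26$, so $r_{j,i}\geq\frac{12}{13}(r_{j,i}+2)$. As $167\cdot(12/13)^2>128$, the corollary applies with $r_j=\min_ir_{j,i}$.

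\subsection{Proof of Theorem \ref{thm:putinar}}

\emph{Overview.} We subtract from $p$ an element of the sparse quadratic module so that the difference is positive on the whole cube, and then apply Theorem \ref{thm:main}. Doing this before any splitting is the approach of \cite[Theorem 4]{gns}. The bounded polynomial cutoff and the passage from the cube to the ball come from Baldi and Mourrain \cite{bm}, and are also used in \cite{kmr}.

\begin{proof}
Implied constants depend only on the data allowed for $C$. Put
\[
 \kappa=\frac{\norm p}\eps\geq1,\qquad \tau=\frac1{\mathsf c}\Big(\frac12\min\Big(1,\frac\eps{\lip p}\Big)\Big)^{\mathsf L}\leq1,\qquad \eta=\sqrt{\frac{\tau}{16\bar k\kappa}}\leq\frac14.
\]
Let $\chi(t)=\min(1,\max(0,-t/\tau))$, and let $a=\K\chi$, taken in one variable with $m=\lceil3/(\tau\eta)\rceil$. Then $a$ is a polynomial of degree $O(\kappa^{1/2}\tau^{-3/2})$. On $[-1,1]$ it satisfies $0\leq a\leq1$ and, by \eqref{eq:jackson}, $|a-\chi|\leq\eta$. Define
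\[
 q_i=\frac{8\norm p}\tau\,a(g_i)^2g_i,\qquad f=p-\sum_{i=1}^{\bar k}q_i.
\]
On the cube we have $q_i\leq4\norm p\eta^2/\tau=\eps/(4\bar k)$, and $q_i\leq-2\norm p$ wherever $g_i<-\tau$.

Let $x\in[-1,1]^n$. If $g_i(x)\geq-\tau$ for all $i$, then $p(x)\geq\eps/2$ by \eqref{eq:loj}, so $f(x)\geq\eps/4$. Otherwise $f(x)\geq-\norm p+2\norm p-\eps/4\geq\eps/4$. Moreover $f\in\sum_j\R[x_{J_j}]$, its degree in each variable is $O(M\kappa^{1/2}\tau^{-3/2})$, and $\norm f\leq5\bar k\norm p/\tau$. Theorem \ref{thm:main} gives
\[
 f\in\sum_j\cP_{r_0,J_j},\qquad r_0=O(M\kappa\tau^{-2}).
\]

Let $b_j=1-\sum_{i\in J_j}x_i^2$. The set $\Sigma[x_{J_j}]+b_j\Sigma[x_{J_j}]$ is closed under products and contains $1-x_i^2$ for each $i\in J_j$. By \eqref{eq:standing}, the finitely many products $\prod_{i\in E}(1-x_i^2)$, $E\subseteq J_j$, therefore lie in $\cQ_{r',J_j}(\bg_{K_j})$ for some $r'=O(1)$. Hence $\cP_{r_0,J_j}\subseteq\cQ_{r_0+r',J_j}(\bg_{K_j})$. Finally, for $i\in K_j$, the polynomial $q_i$ is $g_i$ times a square in $\R[x_{J_j}]$, and it has degree $O(\kappa\tau^{-2})$. So $p=f+\sum_iq_i$ has a representation of the stated degree.
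\end{proof}

\subsection{Two lower bounds}

Both examples use the following observation, a qualitative form of which underlies the study of tightness in \cite{nqtz}. If $p_1+p_2=Q_1+Q_2$ with $p_1,Q_1\in\R[x_1,x_2]$ and $p_2,Q_2\in\R[x_2,x_3]$, then $w=p_1-Q_1=Q_2-p_2$ is a polynomial in $x_2$ alone, and
\begin{equation}\label{eq:sandwich}
 -p_2\leq w\leq p_1\qquad\text{wherever }Q_1,Q_2\geq0.
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
Let $v(y)=\max(y,0)^2$. On the cube, $\min_{x_1}p_1=v(x_2)$ and $\min_{x_3}p_2=\eps-v(x_2)$, so $p_1+p_2\geq\eps$. Given a representation of degree $r$, \eqref{eq:sandwich} yields $|w-v|\leq\eps$ on $[-1,1]$, with $\deg w\leq\max(r,2)$. Choose an even $m$ with $\max(r,2)\leq m\leq r+2$, and put
\[
 \Phi(\theta)=u(\theta)\sin2m\theta=\sum_{|a|<m}(m-|a|)\sin\big((2m+a)\theta\big).
\]
The frequencies $k=2m+a$ satisfy $m<k<3m$, so $\Phi$ is orthogonal to $w(\sin\theta)$. Also $\int_{-\pi}^\pi|\Phi|\leq2\pi m$. The integral $\int_{-\pi}^\pi v(\sin\theta)\sin k\theta\,d\theta$ equals $0$ for even $k$ and $-4/(k(k^2-4))$ for odd $k$, and the weights $m-|a|$ with $a$ odd sum to $m^2/2$. Therefore
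\[
 2\pi m\eps\geq\Big|\int_{-\pi}^\pi(v-w)(\sin\theta)\,\Phi(\theta)\,d\theta\Big|\geq\frac{m^2}2\cdot\frac4{27m^3},
\]
which gives $m^2\geq1/(27\pi\eps)\geq1/(100\eps)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:counter}]
The conditions \eqref{eq:standing} are immediate, the last one because the two ball polynomials are $2g_2$ and $2g_4$. On $S(\bg)$ we have $x_1^N\geq x_2\geq x_3^N$, so $p_1+p_2\geq\eps$.

Next let $x\in[-1,1]^3$, $G=\max\{0,-g_1(x),-g_2(x)\}$ and $y=\min(x_2,x_1^N)$. Then $|y-x_2|\leq4G$ and $x_1^2+y^2\leq1+10G$. Put $\mu=(1+10G)^{-1/2}\geq1-5G$. The point $(\mu x_1,\mu^Ny,x_3)$ lies in $S(\bg_{K_1})$, and its distance from $x$ is at most
\[
 4G+(1-\mu)+(1-\mu^N)\leq(5N+9)G.
\]
So $\bg_{K_1}$ has exponent $1$. The symmetry $x\mapsto(-x_3,-x_2,-x_1)$ gives the same for $\bg_{K_2}$.

Given a representation of degree $r$, apply \eqref{eq:sandwich} at the points $(t,t^N,t)\in S(\bg)$ with $|t|\leq1/2$. We obtain
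\[
 t\leq w(t^N)\leq t+\eps,\qquad \deg w\leq r.
\]
Thus $W(\theta)=w(2^{-N}\sin\theta)$ is a trigonometric polynomial of degree at most $r$ with $|W|\leq1$. Let $\theta_0=\arcsin\big((4\eps)^N\big)\leq2(4\eps)^N$. The cases $t=2\eps$ and $t=0$ give $W(\theta_0)-W(0)\geq\eps$. By Bernstein's inequality, $\eps\leq r\theta_0\leq2r(4\eps)^N$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{br} F.~Bach and A.~Rudi. Exponential convergence of sum-of-squares hierarchies for trigonometric polynomials. \emph{SIAM J. Optim.} 33, 2023.

\bibitem{bm} L.~Baldi and B.~Mourrain. On the effective Putinar's Positivstellensatz and moment approximation. \emph{Math. Program.} 200, 2023.

\bibitem{bb} U.~Bertel\`e and F.~Brioschi. \emph{Nonserial Dynamic Programming}. Academic Press, 1972.

\bibitem{optimal} A.~T. Blomenhofer, S.~Gribling, D.~Henrion, M.~Korda, P.~Kumar, V.~Magron, L.~Slot, L.~F. Vargas and J.~Vera. Optimal degree bounds for sum-of-squares representations. Research announcement, arXiv:2610.24638, 2026.

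\bibitem{dl} R.~A. DeVore and G.~G. Lorentz. \emph{Constructive Approximation}. Springer, 1993.

\bibitem{ff} K.~Fang and H.~Fawzi. The sum-of-squares hierarchy on the sphere and applications in quantum information theory. \emph{Math. Program.} 190, 2021.

\bibitem{gns} D.~Grimm, T.~Netzer and M.~Schweighofer. A note on the representation of positive polynomials with structured sparsity. \emph{Arch. Math.} 89, 2007. arXiv:math/0611498.

\bibitem{hvz} O.~Heijmans-Kuryatnikova, J.~C. Vera and L.~F. Zuluaga. Degree bounds for Positivstellens\"atze of general semialgebraic sets. arXiv:2605.15821, 2026.

\bibitem{jackson} D.~Jackson. \emph{The Theory of Approximation}. American Mathematical Society, 1930.

\bibitem{kmr} M.~Korda, V.~Magron and R.~R\'ios-Zertuche. Convergence rates for sums-of-squares hierarchies with correlative sparsity. arXiv:2303.14824v1, 2023. Journal version: \emph{Math. Program.}, 2025, 435--473.

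\bibitem{lasserre01} J.~B. Lasserre. Global optimization with polynomials and the problem of moments. \emph{SIAM J. Optim.} 11:796--817, 2001.

\bibitem{lasserre06} J.~B. Lasserre. Convergent SDP-relaxations in polynomial optimization with sparsity. \emph{SIAM J. Optim.} 17:822--843, 2006.

\bibitem{ls} M.~Laurent and L.~Slot. An effective version of Schm\"udgen's Positivstellensatz for the hypercube. \emph{Optim. Lett.} 17:515--530, 2023.

\bibitem{nqtz} J.~Nie, Z.~Qu, X.~Tang and L.~Zhang. A characterization for tightness of the sparse Moment-SOS hierarchy. \emph{Math. Program.}, 2025. arXiv:2406.06882.

\bibitem{waki} H.~Waki, S.~Kim, M.~Kojima and M.~Muramatsu. Sums of squares and semidefinite program relaxations for polynomial optimization problems with structured sparsity. \emph{SIAM J. Optim.} 17:218--242, 2006.

\bibitem{zg} Y.~Zhao and T.~Gan. Sharp degree bounds for Putinar certificates in terms of the positivity margin via analytic sums of squares. arXiv:2610.26976, 2026.

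\end{thebibliography}

\end{document}
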